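# A DIRECT PROOF OF THE SUFFICIENT DESCENT CONDITION OF ANDREI'S SCALED CONJUGATE GRADIENT ALGORITHMS FOR UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Babaie-Kafaki proved that Andrei's scaled conjugate gradient directions satisfy the sufficient descent condition, with a dimension-free constant, when Wolfe steps are applied to a uniformly convex function with Lipschitz gradient. We derive his bound by splitting the gradient into two vectors and applying the triangle and Cauchy–Schwarz inequalities. No eigenvalue, inverse matrix or known property of the BFGS update is used.

**Key words:** *unconstrained optimization, conjugate gradient algorithm, memoryless BFGS update, sufficient descent condition, Cauchy–Schwarz inequality*

**Mathematics Subject Classification:** *65K05, 49M37, 90C53*

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them suitable for the problem

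$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$

when $f$ is smooth and $n$ is large. Andrei's scaled CG algorithms [1, 2] draw on the methods of Shanno [11] and of Birgin and Martínez [5]. We study them in the form considered in [4]. With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, the iteration is

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=0,1,\dots, \tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-Q^*_{k+1}g_{k+1}, \tag{1.3}$$

where

$$Q^*_{k+1}=\theta_{k+1}I-\theta_{k+1}\frac{y_ks_k^T+s_ky_k^T}{s_k^Ty_k}+\left(1+\theta_{k+1}\frac{\|y_k\|^2}{s_k^Ty_k}\right)\frac{s_ks_k^T}{s_k^Ty_k},\qquad \theta_{k+1}=\frac{\|s_k\|^2}{s_k^Ty_k}, \tag{1.4}$$

and $\|\cdot\|$ is the Euclidean norm. The method stops if $g_k=0$. Otherwise it takes a steplength $\alpha_k>0$ obeying the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.6}$$

where $0<\delta<\sigma<1$. The convergence analysis relies on the sufficient descent condition, which asks for a constant $c>0$ such that

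$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k\ge0. \tag{1.7}$$

For uniformly convex $f$ with Lipschitz gradient, Babaie-Kafaki [3] established (1.7) with a constant depending on $n$. In [4] he removed this dependence by studying the eigenvalues of $Q^*_{k+1}$ through the traces of this matrix and of its inverse,

$$W^*_{k+1}=\frac1{\theta_{k+1}}\left(I-\frac{s_ks_k^T}{\|s_k\|^2}\right)+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.8}$$

The shortest earlier route to the same bound that we know comes from the literature on limited-memory BFGS. One shows that $W^*_{k+1}$ is positive definite, bounds its norm by discarding the negative term in (1.8), and inverts. See Mannel, Aggrawal and Modersitzki [8, Lemma 4.1], and [6, Lemma 1] for a related argument for block updates.

Here we obtain the bound of [4], under the same hypotheses, from (1.4) directly. We start from the standard expression of a BFGS quadratic form as a sum of two squares, which is used in [9, Section 6.1] to prove positive definiteness. Our observation is that the two squares can be written as weighted squared lengths of two vectors *whose sum is the gradient*. These vectors cannot both be short, and this gives the theorem. Estimating $g_{k+1}^Td_{k+1}$ by an elementary vector inequality is also the approach of Hager and Zhang [7], for a different CG direction.

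## 2 On the Sufficient Descent Condition via a Splitting of the Gradient

We first recall the hypotheses of [4].

**Definition 2.1.** We call a differentiable function $f$ uniformly convex with modulus $\mu>0$ on an open convex set $\mathcal S$ when

$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2\quad\text{for all }x,z\in\mathcal S. \tag{2.1}$$

**Assumption 2.2.** The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ of the continuously differentiable function $f$ has a neighborhood $\mathcal N$ such that, for some $L>0$,

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|\quad\text{for all }x,z\in\mathcal N. \tag{2.2}$$

The next statement is Theorem 2.3 of [4], together with the explicit bound obtained in its proof.

**Theorem 2.3.** *Let $f$ satisfy Assumption 2.2 and be uniformly convex on $\mathcal N$ with modulus $\mu$. If the method (1.2)–(1.4) uses steplengths satisfying (1.5) and (1.6), then after each step $d_{k+1}$ is well defined and*

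$$g_{k+1}^Td_{k+1}\le-\frac{\mu}{L^2+L\mu}\,\|g_{k+1}\|^2. \tag{2.3}$$

*In particular, (1.7) holds with $c=\min\{1,\ \mu/(L^2+L\mu)\}$.*

*Proof.* We argue by induction. Suppose that $x_k\in\mathcal L$ and $g_k^Td_k\le-c\|g_k\|^2$, as is the case for $k=0$. If the method does not stop, then $g_k^Td_k<0$. Hence $s_k\ne0$, and $x_{k+1}\in\mathcal L$ by (1.5).

Write $s,y,g,d,\theta$ for $s_k,y_k,g_{k+1},d_{k+1},\theta_{k+1}$. By (2.1) and (2.2),

$$s^Ty\ge\mu\|s\|^2>0,\qquad \|y\|\le L\|s\|.$$

So $d$ is well defined, $\theta\ge1/L$, and $\gamma:=s^Ty/\|y\|^2\ge\mu/L^2$.

Put $u=\dfrac{s^Tg}{s^Ty}\,y$. Reading (1.4) term by term gives

$$-g^Td=\theta\|g\|^2-2\theta\,g^Tu+(\gamma+\theta)\|u\|^2=\theta\|g-u\|^2+\gamma\|u\|^2. \tag{2.4}$$

The triangle inequality and the Cauchy–Schwarz inequality in $\mathbb R^2$ now yield

$$\|g\|^2\le\big(\|g-u\|+\|u\|\big)^2\le\left(\frac1\theta+\frac1\gamma\right)\big(\theta\|g-u\|^2+\gamma\|u\|^2\big)\le\left(L+\frac{L^2}{\mu}\right)(-g^Td). \tag{2.5}$$

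This is (2.3), and the induction is complete. □

Inequality (2.3) is exactly inequality (2.12) of [4]. The minimum in the definition of $c$ serves only to cover $d_0=-g_0$, for which no constant above $1$ is possible when $g_0\ne0$.

The estimate $\|g\|^2\le(1/\theta+1/\gamma)\,g^TQ^*_{k+1}g$ in (2.5) is not new, since it also follows from [8, Lemma 4.1]. What is simpler is its derivation. Both the proof in [4] and the route through [8] depend on three facts about matrices:

1. The BFGS update preserves positive definiteness.
2. The matrix (1.8) is the inverse of (1.4), by the Sherman–Morrison formula or by multiplying out.
3. An upper bound on a positive definite matrix gives a lower bound on its inverse.

Each then needs its own estimate: an eigenspace and two traces in [4], or a bound on the quadratic form of (1.8) in [8]. Lines (2.4) and (2.5) replace the three facts and that estimate together. The induction also makes it unnecessary to quote Andrei's descent inequality, which [4] uses to keep the iterates in $\mathcal L$. The curvature condition (1.6) was not used.

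**Remark 2.4.** The same two lines apply without uniform convexity, at the price of one cited result. Let Assumption 2.2 hold with $\mathcal N$ open and convex, let $f$ be convex on $\mathcal N$, and let both Wolfe conditions hold. In the induction step, (1.6) gives $s^Ty\ge-(1-\sigma)g_k^Ts>0$, and $\theta\ge1/L$ as before. The Baillon–Haddad theorem for open convex sets ([10, Theorem 3.1]; see also [12, Theorem 2.5]) states that such an $f$ satisfies

$$\|\nabla f(x)-\nabla f(z)\|^2\le L\,(\nabla f(x)-\nabla f(z))^T(x-z)\quad\text{for all }x,z\in\mathcal N.$$

Thus $\gamma\ge1/L$, and (2.4) with the first two inequalities of (2.5) gives

$$g_{k+1}^Td_{k+1}\le-\frac1{2L}\|g_{k+1}\|^2.$$

The induction therefore goes through with $c=\min\{1,1/(2L)\}$. For uniformly convex $f$ this bound is at least as strong as (2.3), because $\mu\le L$.
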